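# A Short Proof of the Oracle Shrinkage Formula for M-Estimators of Scatter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear shrinkage pulls the eigenvalues of a scatter matrix estimate towards their average. Ollila, Palomar and Pascal found, in closed form, the shrinkage parameter that minimizes the mean squared error of a 1-step M-estimator under elliptical sampling. We give a shorter, self-contained proof of their theorem. Shrinkage only rescales the traceless part of the estimator, and this part is an average of independent matrices. Since each observation contributes a matrix of rank one, the variance of the average involves a single fourth moment, which we find by an orthogonal change of two coordinates. No expansion over pairs of observations and no quoted moment formula is needed. The complex-valued case takes one additional line.

**Index Terms.** M-estimators, linear shrinkage, mean squared error, elliptical distributions, orthogonal invariance.

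## I. Introduction

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of a centered random vector $\mathbf x\in\mathbb R^p$, and let $\mathbf S=\frac1n\sum_i\mathbf x_i\mathbf x_i^\top$ be their sample covariance matrix (SCM). Unless $n$ is much larger than $p$, the eigenvalues of $\mathbf S$ are too dispersed. A standard remedy is to use

$$
\mathbf S_\beta=\beta\mathbf S+(1-\beta)\frac{\operatorname{tr}(\mathbf S)}{p}\mathbf I,\qquad \beta\in[0,1]. \tag{1}
$$

Rules for tuning such estimators by their mean squared error (MSE) are given in [1], [2], [3].

For heavy-tailed data it is natural to replace $\mathbf S$ by an M-estimator of scatter [4]. Ollila, Palomar and Pascal [5] did so, and chose $\beta$ to minimize the MSE of a 1-step version of the estimator. Their main result [5, Theorem 2] gives this oracle parameter for a general weight function and an unspecified elliptical distribution. Their proof first reduces the problem to two matrix moments. Each moment is then expanded as a double sum over the sample and evaluated using the stochastic representation of elliptical vectors and spherical integrals quoted from [2].

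We prove the same theorem without computing either matrix moment. The idea is to keep the traceless part of the estimator intact until the problem has been reduced to one observation. For a matrix of rank one, the trace of the square equals the square of the trace, so only one scalar expectation remains.

Several earlier works treat related oracle problems. The Gaussian SCM is covered in [2], and Tyler's weight with a fixed identity target in [6]. More recently, Lewis [7] derived the oracle parameter of (1) for any centered distribution with finite fourth moments. This is the closest work besides [5], and we compare the proofs in Section III.

The individual tools we use are known. The Pythagorean view of shrinkage is due to Ledoit and Wolf [1]; see [8] for an orthogonal decomposition with symmetry-based targets. Optimal scaling of an unbiased estimator is reviewed in [9, Sec. 2]. The ratio of squared norms of traceless parts already appears in [5, eq. (13)], and for Huber's weight our weighted observations are the winsorized observations of [5, Sec. IV-B]. Finding fourth moments by invariance is classical; see [10], [11]. Our contribution is the shorter derivation, and we claim no novelty for the formulas.

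Section II sets up the problem and solves it for an arbitrary distribution. Section III deduces the main theorem in the real and complex cases. Section IV recovers some other results of [5], and Section V concludes. The Appendix contains the two supporting proofs, which use no cited result.

## II. Shrinkage of the 1-step estimator

Throughout, $n\ge1$ and $p\ge2$. (When $p=1$, shrinkage has no effect.) Let $u:[0,\infty)\to[0,\infty)$ be a measurable *weight function*. The value $u(0)$ is immaterial, so Tyler's weight $u(t)=p/t$ is allowed. The *M-functional of scatter* $\boldsymbol\Sigma_0$ is a positive definite solution of

$$
\boldsymbol\Sigma_0=\mathbb E\big[u(\mathbf x^\top\boldsymbol\Sigma_0^{-1}\mathbf x)\,\mathbf x\mathbf x^\top\big]. \tag{2}
$$

We absorb the weight into the observation by putting

$$
\mathbf y=u(\mathbf x^\top\boldsymbol\Sigma_0^{-1}\mathbf x)^{1/2}\,\mathbf x ,
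$$

and define $\mathbf y_i$ from $\mathbf x_i$ in the same way. Then (2) reads $\mathbb E[\mathbf y\mathbf y^\top]=\boldsymbol\Sigma_0$. The *1-step estimator* of [5] and its shrunken version are

$$
\mathbf C=\frac1n\sum_{i=1}^n\mathbf y_i\mathbf y_i^\top,\qquad
\mathbf C_\beta=\beta\mathbf C+(1-\beta)\frac{\operatorname{tr}(\mathbf C)}p\mathbf I .
$$

The oracle parameter is

$$
\beta_o^{\rm app}=\arg\min_\beta\operatorname{MSE}(\mathbf C_\beta),\qquad
\operatorname{MSE}(\mathbf C_\beta)=\mathbb E\|\mathbf C_\beta-\boldsymbol\Sigma_0\|_{\rm F}^2, \tag{3}
$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. It depends on the distribution only through the two numbers

$$
d=\operatorname{tr}(\boldsymbol\Sigma_0^2)-\frac{\operatorname{tr}(\boldsymbol\Sigma_0)^2}{p},\qquad m=\mathbb E\|\mathbf y\|^4 .
$$

We assume that $m<\infty$. This is equivalent to the hypothesis $\mathbb E[\operatorname{tr}(\mathbf C^2)]<\infty$ of [5], because $n^{-2}\|\mathbf y_1\|^4\le\operatorname{tr}(\mathbf C^2)\le n^{-1}\sum_i\|\mathbf y_i\|^4$.

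**Theorem 1.** *For an i.i.d. sample from any distribution satisfying (2) and $m<\infty$, the MSE in (3) has the unique minimizer*

$$
\beta_o^{\rm app}=\frac{nd}{(n-1)d+(1-1/p)\,m} \tag{4}
$$

*over $\beta\in\mathbb R$, and this minimizer lies in $[0,1)$.*

*Proof.* See Appendix A. ∎

It remains to find $m$ when the distribution is elliptical.

## III. The oracle parameter under elliptical sampling

We write $\mathbf x\sim\mathcal E_p(\mathbf 0,\boldsymbol\Sigma,g)$ if $\mathbf x$ has a density proportional to $g(\mathbf x^\top\boldsymbol\Sigma^{-1}\mathbf x)$, with $\boldsymbol\Sigma$ positive definite. The only property we use is that $\boldsymbol\Sigma^{-1/2}\mathbf x$ is *spherical*, meaning that its distribution is invariant under orthogonal maps.

Put $r=\|\boldsymbol\Sigma^{-1/2}\mathbf x\|$ and $\psi(t)=t\,u(t)$. As in [5], the M-functional in this model is $\boldsymbol\Sigma_0=\sigma\boldsymbol\Sigma$, where $\sigma>0$ satisfies $\mathbb E[\psi(r^2/\sigma)]=p$. The result is expressed through the sphericity $\gamma$ and a constant $\psi_1$:

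$$
\gamma=\frac{p\operatorname{tr}(\boldsymbol\Sigma_0^2)}{\operatorname{tr}(\boldsymbol\Sigma_0)^2},\qquad
\psi_1=\frac{\mathbb E[\psi(r^2/\sigma)^2]}{p(p+2)} .
$$

Multiplying a spherical vector by a function of its length leaves it spherical. Hence

$$
\mathbf z=\boldsymbol\Sigma_0^{-1/2}\mathbf y=\big(u(r^2/\sigma)/\sigma\big)^{1/2}\,\boldsymbol\Sigma^{-1/2}\mathbf x
\quad\text{is spherical, with}\quad \|\mathbf z\|^2=\psi(r^2/\sigma). \tag{5}
$$

Sign changes and permutations of the coordinates give $\mathbb E[\mathbf z\mathbf z^\top]=p^{-1}\mathbb E\|\mathbf z\|^2\,\mathbf I=\mathbf I$, which confirms that $\sigma\boldsymbol\Sigma$ solves (2). By (5), the condition $m<\infty$ is the same as $\psi_1<\infty$.

We need one classical identity.

**Lemma 1.** *If $\mathbf z\in\mathbb R^p$ is spherical and $\mathbb E\|\mathbf z\|^4<\infty$, then for every symmetric matrix $\mathbf A$,*

$$
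\mathbb E\big[(\mathbf z^\top\mathbf A\mathbf z)^2\big]=\frac{\mathbb E\|\mathbf z\|^4}{p(p+2)}\big(\operatorname{tr}(\mathbf A)^2+2\operatorname{tr}(\mathbf A^2)\big).
$$

*Proof.* See Appendix B. ∎

The main theorem now follows by substitution.

**Theorem 2** (Ollila, Palomar and Pascal [5, Theorem 2]). *For an i.i.d. sample from $\mathcal E_p(\mathbf 0,\boldsymbol\Sigma,g)$ with $\psi_1<\infty$, the oracle parameter (3) is*

$$
\beta_o^{\rm app}=\frac{n(\gamma-1)}{n(\gamma-1)(1-1/n)+\psi_1(1-1/p)(2\gamma+p)} . \tag{6}
$$

*Proof.* Let $c=\operatorname{tr}(\boldsymbol\Sigma_0)^2/p$, so that $\operatorname{tr}(\boldsymbol\Sigma_0^2)=c\gamma$ and $d=c(\gamma-1)$. Since $\|\mathbf y\|^2=\mathbf z^\top\boldsymbol\Sigma_0\mathbf z$, Lemma 1 and (5) give $m=c\,\psi_1(2\gamma+p)$. Insert these values in (4) and cancel $c$. ∎

The argument does not require $n>p$, monotonicity of $u$, or the existence of a density.

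The shortest other route to (6) that we know of goes through Lewis's formula [7, eq. (9)]. Applied to the vectors $\mathbf y_i$, that formula is algebraically equivalent to (4). Like [5], its derivation evaluates $\mathbb E[\operatorname{tr}(\mathbf C^2)]$ and $\mathbb E[\operatorname{tr}(\mathbf C)^2]$ separately, by summing over pairs of observations, and then recombines them. To reach the elliptical case it also needs the fourth-order cumulants of an elliptical vector, which are quoted in [7] without proof.

The present proof is shorter than both in three places:

- The error is split into orthogonal parts, so there is no cross term to compute, and the random trace enters only as an additive constant.
- The two moment expansions are replaced by one use of the fact that averaging divides variance by $n$.
- The quoted spherical integrals or cumulants are replaced by the observation that $z_1^2-z_2^2$ and $2z_1z_2$ have the same distribution.

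### A. Complex-valued observations

For a circular complex elliptical vector $\mathbf x\in\mathbb C^p$, transposes become Hermitian transposes, and the vector $\mathbf z$ in (5) is invariant in distribution under unitary maps. Following [5], we now put

$$
\psi_1=\frac{\mathbb E[\psi(r^2/\sigma)^2]}{p(p+1)} .
$$

Hermitian matrices form a real inner product space under $\operatorname{tr}(\mathbf A\mathbf B)$, so Theorem 1 and its proof are unchanged. Appendix B shows that, for Hermitian $\mathbf A$, Lemma 1 becomes

$$
\mathbb E\big[(\mathbf z^{\mathsf H}\mathbf A\mathbf z)^2\big]=\frac{\mathbb E\|\mathbf z\|^4}{p(p+1)}\big(\operatorname{tr}(\mathbf A)^2+\operatorname{tr}(\mathbf A^2)\big). \tag{7}
$$

**Theorem 3** (the oracle formula of [5, Theorem 4]). *For an i.i.d. sample from a circular complex elliptical distribution with $\psi_1<\infty$,*

$$
\beta_o^{\rm app}=\frac{n(\gamma-1)}{n(\gamma-1)(1-1/n)+\psi_1(1-1/p)(\gamma+p)} .
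$$

*Proof.* Argue as for Theorem 2, where (7) now gives $m=c\,\psi_1(\gamma+p)$. ∎

## IV. Special cases and a consequence

This section is not needed for the main theorem. Let $k=2$ in the real case and $k=1$ in the complex case.

### A. Gaussian and Tyler's weights

For $u\equiv1$ we have $\mathbf C_\beta=\mathbf S_\beta$ and $\psi_1=1+\kappa$, where $\kappa$ is the elliptical kurtosis. For Tyler's weight, $\psi(t)=p$ for all $t>0$, so every $\sigma>0$ is admissible and $\psi_1=p/(p+k)$. With these values, Theorems 2 and 3 give [5, Corollaries 1 and 2].

### B. Unbiased estimation of $\operatorname{tr}(\boldsymbol\Sigma_0^2)$

In [5, Theorems 3 and 4], the two matrix moments that we bypassed are also used to build an unbiased statistic. It too can be obtained from $m$.

**Corollary 1.** *Under the assumptions of Theorem 2 or Theorem 3, and for $n\ge2$, the statistic*

$$
\frac{n\,\big[(n-1+\psi_1)\operatorname{tr}(\mathbf C^2)-\psi_1\operatorname{tr}(\mathbf C)^2\big]}{(n-1)\big(n-1+(k+1)\psi_1\big)}
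$$

*has expectation $\operatorname{tr}(\boldsymbol\Sigma_0^2)$.*

*Proof.* Put $t=\operatorname{tr}(\boldsymbol\Sigma_0^2)$ and $s=\operatorname{tr}(\boldsymbol\Sigma_0)^2$. The quantities $\mathbf C$ and $\operatorname{tr}(\mathbf C)$ are averages of i.i.d. copies of $\mathbf y\mathbf y^{\mathsf H}$ and $\|\mathbf y\|^2$, both of which have mean squared norm $m=\psi_1(s+kt)$. Therefore

$$
n\,\mathbb E[\operatorname{tr}(\mathbf C^2)]=(n-1)t+m,\qquad n\,\mathbb E[\operatorname{tr}(\mathbf C)^2]=(n-1)s+m .
$$

The numerator of the statistic thus has expectation $(n-1)\big[(n-1+\psi_1)t+m-\psi_1s\big]$. Since $m-\psi_1s=k\psi_1t$, this is $t$ times the denominator. ∎

## V. Conclusions

The oracle formula of [5] is the optimal scaling factor for an average of i.i.d. traceless matrices. Elliptical symmetry is needed only to evaluate $\mathbb E\|\mathbf y\|^4$, and this is also the only step at which real and complex data differ. As in [5], the formula is exact for the 1-step estimator. For the fully iterated M-estimator the weights in general depend on the whole sample, and we make no claim about its exact optimal parameter.

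## Appendix

### A. Proof of Theorem 1

For a symmetric matrix $\mathbf A$, let $\mathbf A^\circ=\mathbf A-p^{-1}\operatorname{tr}(\mathbf A)\mathbf I$ be its traceless part. It is linear in $\mathbf A$ and orthogonal to $\mathbf I$, and $\|\mathbf A^\circ\|_{\rm F}^2=\operatorname{tr}(\mathbf A^2)-\operatorname{tr}(\mathbf A)^2/p$. In particular,

$$
\|\boldsymbol\Sigma_0^\circ\|_{\rm F}^2=d,\qquad \|(\mathbf y\mathbf y^\top)^\circ\|_{\rm F}^2=(1-1/p)\|\mathbf y\|^4 .
$$

The matrix $\mathbf C^\circ$ is the average of $n$ independent copies of $(\mathbf y\mathbf y^\top)^\circ$. It therefore has mean $\boldsymbol\Sigma_0^\circ$ and variance

$$
v=\mathbb E\|\mathbf C^\circ-\boldsymbol\Sigma_0^\circ\|_{\rm F}^2=\frac{(1-1/p)\,m-d}{n}.
$$

Here $v>0$, because $m\ge(\mathbb E\|\mathbf y\|^2)^2=\operatorname{tr}(\boldsymbol\Sigma_0)^2>\operatorname{tr}(\boldsymbol\Sigma_0^2)$.

Shrinkage multiplies the traceless part by $\beta$ and preserves the trace:

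$$
\mathbf C_\beta-\boldsymbol\Sigma_0=(\beta\mathbf C^\circ-\boldsymbol\Sigma_0^\circ)+p^{-1}\operatorname{tr}(\mathbf C-\boldsymbol\Sigma_0)\,\mathbf I .
$$

The two terms are orthogonal, and the first has mean $(\beta-1)\boldsymbol\Sigma_0^\circ$ and variance $\beta^2v$. Hence

$$
\operatorname{MSE}(\mathbf C_\beta)=(1-\beta)^2d+\beta^2v+p^{-1}\operatorname{var}(\operatorname{tr}\mathbf C).
$$

The last term is finite and does not depend on $\beta$. The unique minimizer is thus $d/(d+v)\in[0,1)$, which is (4). ∎

### B. Proof of Lemma 1 and of its complex form

By orthogonal invariance we may take $\mathbf A=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Put $a=\mathbb E|z_1|^4$ and $b=\mathbb E|z_1z_2|^2$. The coordinates of $\mathbf z$ are exchangeable, so

$$
\mathbb E\Big[\Big(\sum_j\lambda_j|z_j|^2\Big)^2\Big]=b\operatorname{tr}(\mathbf A)^2+(a-b)\operatorname{tr}(\mathbf A^2). \tag{8}
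$$

The orthogonal substitution $(z_1,z_2)\mapsto(z_1+z_2,\,z_1-z_2)/\sqrt2$ turns $z_1^2-z_2^2$ into $2z_1z_2$. Equating their second moments gives $2(a-b)=4b$, that is, $a-b=2b$. Taking $\mathbf A=\mathbf I$ in (8) now gives $\mathbb E\|\mathbf z\|^4=p(p+2)\,b$, which proves Lemma 1.

In the complex case, (8) holds by unitary invariance, and the same substitution turns $|z_1|^2-|z_2|^2$ into $2\operatorname{Re}(z_1\bar z_2)$. Multiplying $z_1$ by the imaginary unit shows that the real and imaginary parts of $z_1\bar z_2$ have the same second moment, namely $b/2$. Hence $a-b=b$ and $\mathbb E\|\mathbf z\|^4=p(p+1)\,b$, which proves (7). ∎
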